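# A Stability Threshold for Poisson Generalized Vector Autoregression of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson generalized vector autoregressive (GVAR) processes with a log link describe count series that excite and inhibit one another, but their moments can be infinite. Ruiz (2020) proved that an order 1 process has bounded first and second moments if its graph of positive coefficients has no path of length 2. This paper assigns to coefficient matrices of any order $D$ an index $\rho$, defined by a countable family of linear programs, which vanishes exactly under that graphical constraint. For every intercept, $\rho<1$ implies that the process is ergodic with all moments bounded in time, and $\rho>1$ implies that some count has no finite moment of any positive order. The same linear systems give a necessary and sufficient condition, valid for all parameter values, for every moment to be finite at every time. If no component both excites and inhibits, then $\rho<1$ characterizes stability for almost all coefficients. At order 1, one linear program per positive coefficient decides whether all moments are bounded. At order 2, stability is undecidable, even with 88 components and no positive path longer than 2. Boundedness in time when $\rho=1$ is not settled in general.

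## 1 Introduction

A convenient model for a vector time series of counts takes each component to be conditionally Poisson, with a log rate that is linear in the last $D$ observations. The model can be fitted by Poisson regression, and its coefficients can be read as a network of excitatory and inhibitory effects. However, each step along a chain of positive coefficients exponentiates a count, so ordinary parameter values can produce infinite means. This paper asks which values do so.

**Existing work.** The difficulty has long been recognized for univariate series (Zeger and Qaqish, 1988). It is usually avoided by changing the model. Fokianos and Tjøstheim (2011), Fokianos et al. (2020), and Debaly and Truquet (2019) replace lagged counts by logarithms and impose contraction conditions, and Mark et al. (2017) threshold the counts. Hall et al. (2016) keep the untransformed model but exclude positive coefficients. For a rectified linear link, Costa et al. (2023, 2024) study univariate processes with inhibition. Baeumer and Kresin (2026) show that stationarity of continuous-time networks with that link is undecidable when the dimension is part of the input.

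The closest earlier result is Proposition 3.7 of Ruiz (2020). It gives bounded first and second moments for $D=1$ when the positive coefficients form no path of length 2. That work leaves open whether longer paths are permissible, whether inhibition can offset them, and when processes of order $D$ are ergodic. Ruiz et al. (2023) remark on the lack of a necessary and sufficient condition for moments to exist.

**Contributions.** The paper reduces these questions to deterministic arrays called scenarios, which define an index $\rho$ that does not depend on the intercept. Its main contributions are:

(i) a threshold for every dimension, order, and intercept: the process is ergodic with all moments bounded if $\rho<1$, and some count has no finite moments if $\rho>1$, whereas the constraint of Ruiz (2020) is the case $\rho=0$ (Propositions 3.4 and 3.5);

(ii) an exact condition for all moments to be finite at all times, which for almost all coefficients is equivalent both to $\rho\le1$ and to finiteness of the means (Propositions 3.5 and 3.6);

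(iii) necessary and sufficient conditions for stability for almost all coefficients in two classes: processes of any order in which no component both excites and inhibits, and processes of order 1 (Propositions 3.6 and 4.1);

(iv) undecidability of stability at order 2 in a fixed dimension, which rules out any finite test for higher orders (Proposition 4.2).

**Organization.** Section 2 defines the process and its stability. Section 3 develops the conditions for general order: the index is introduced in Section 3.1; stability below the threshold is proved in Section 3.2; existence of moments is characterized in Section 3.3; and generic parameters are treated in Section 3.4. Section 4 contrasts orders 1 and 2. Section 5 closes with a discussion.

## 2 Poisson generalized vector autoregressive processes

This section fixes notation and records two elementary lemmas.

### 2.1 Process definition and properties

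**Process definition.** Let $\nu\in\mathbb R^M$ and $A_1,\dots,A_D\in\mathbb R^{M\times M}$. Unless stated otherwise, $X_t=0$ for $t\le0$. For $t\ge1$, the components of $X_t$ are independent Poisson variables given the past, with rates
$$\exp\Big\{\nu+\sum_{d=1}^DA_dX_{t-d}\Big\}.$$
The history $Z_t=(X_t,\dots,X_{t-D+1})$ is a Markov chain on $\mathbb Z_+^{MD}$. It is irreducible and aperiodic, because every $D$-step transition has positive probability.

**Graphical representation.** A *vertex* is a pair $v=(t,j)$ with $t\ge1$, and $V_T$ is the set of vertices with $t\le T$. For $v=(t,j)$ and $w=(t-d,k)$ with $1\le d\le D$, put $a_{vw}=(A_d)_{jk}$. The vertex $w$ is an *excitatory parent* of $v$ if $a_{vw}>0$ and an *inhibitory parent* if $a_{vw}<0$. For an array $z$ indexed by vertices, define
$$u_v(z)=\sum_{w\text{ parent of }v}a_{vw}z_w,\qquad \lambda_v(z)=\exp\{\nu_j+u_v(z)\}.$$
The graph $G^+$ on $\{1,\dots,M\}$ has an edge $k\to j$ if $(A_d)_{jk}>0$ for some $d$. Paths may revisit components.

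**Regular trajectories.** Let $h(k,\lambda)=k\log(k/\lambda)-k+\lambda$. A trajectory $z\in\mathbb Z_+^{V_T}$ is *$H$-regular* if $h(z_v,\lambda_v(z))\le H$ for all $v\in V_T$.

**Lemma 2.1** *(Poisson estimates).* *Let $Y$ be Poisson with rate $\lambda$, and let $H,q>0$.*

*(a) $\mathbb P(h(Y,\lambda)>H)\le2e^{-H}$. Hence $X$ fails to be $H$-regular on $V_T$ with probability at most $2MTe^{-H}$.*

*(b) Suppose $h(k,\lambda)\le H$. If $k\ge1$, then $k(\log(k/\lambda)-1)\le H$. If $\lambda\ge8H$, then $k\ge\lambda/2$.*

*(c) $\mathbb P(Y=k)\ge e^{-h(k,\lambda)}/(e\sqrt{k+1})$, and $h(k,\lambda)\le(k-\lambda)^2/\lambda$.*

*(d) $\mathbb EY^q\le C_q(1+\lambda^q)$, and $\mathbb EY^q\ge c_q\lambda^q$ for $\lambda\ge1$, with positive constants $c_q,C_q$.*

*Proof.* Part (a) is the Chernoff bound for the two tails, followed by a union bound. For (b), drop the last term of $h$, and note that $h(k,\lambda)\ge h(\lambda/2,\lambda)>\lambda/8$ when $k<\lambda/2$. Part (c) follows from Stirling's inequality and $\log y\le y-1$. For (d), integer moments of $Y$ are polynomials in $\lambda$, and $\mathbb P(Y\ge\lambda/2)$ is bounded below for $\lambda\ge1$. ∎

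### 2.2 Process stability

**Definition 2.2** *(Stability).* The process is *$q$-stable* if $\sup_{t,j}\mathbb EX_{t,j}^q<\infty$, and *stable* if it is $2$-stable.

The next lemma shows that the zero initial history is immaterial. It also connects the definition to the two-sided processes of Ruiz (2020).

**Lemma 2.3.** *For $q>0$ the following are equivalent:*

*(i) the process is $q$-stable;*

*(ii) $Z$ has a stationary law $\pi$ with finite $q$th moments;*

*(iii) the $q$th moments are bounded in time from every fixed initial history;*

*(iv) some process indexed by $\mathbb Z$ with these conditional laws has bounded $q$th moments.*

*Proof.* Let $P$ be the transition matrix of $Z$. Under (ii), $\pi(y)P^t(y,\cdot)\le\pi(\cdot)$ and $\pi(y)>0$, which gives (iii) and hence (i). The stationary process gives (iv).

Under (i) or (iv), there is a tight sequence of laws $\mu_n$ such that $\mu_nP^n$ has bounded $q$th moments. If $Z$ were not positive recurrent, then $P^n(y,y')\to0$ for all $y,y'$, contradicting tightness of $\mu_nP^n$. So $\mu_nP^n\to\pi$, and Fatou's lemma gives (ii). ∎

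## 3 Stability conditions for Poisson GVAR($D$) processes

Moments are determined by rare trajectories, and the following picture motivates the definitions. Consider trajectories of probability $\exp\{-O(e^n)\}$. A count with rate at most $e^n$ can be steered to any value of order $n$. A count with a much larger rate cannot be steered. It is enormous, and it silences the counts that it inhibits. Moments fail when such a count excites another that has not been silenced.

### 3.1 Scenarios and the stability index

**Definition 3.1** *(Scenario).* Let $x\in[0,\infty]^{V_T}$. A vertex in $V_{T+1}$ is *blocked* if one of its inhibitory parents has value $\infty$. The array $x$ is a *scenario* of length $T$ if each $v\in V_T$ is of one of three kinds:

- *blocked*, with $x_v=0$;
- *free*: no parent is infinite, $u_v(x)\le1$, and $x_v<\infty$;
- *saturated*: no parent is infinite, $u_v(x)\ge1$, and $x_v=\infty$.

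The scenario is *strict* if $u_v(x)>1$ at every saturated vertex. A vertex $p\in V_T$ is *exposed* if it is unblocked and is an excitatory parent of an unblocked vertex at time $T+1$. A *breach* is a scenario in which some exposed vertex is saturated.

**Definition 3.2** *(Stability index).*
$$\rho=\sup\big(\{0\}\cup\{u_p(x): x\text{ is a strict scenario and }p\text{ is exposed}\}\big).$$

Thus $\rho>1$ exactly when a strict breach exists.

**Linear systems.** Call $S\subset V_T$ *admissible* if every vertex of $V_T$ with a parent in $S$ has an inhibitory parent in $S$ and lies outside $S$. Let $B$ be the set of those vertices, and let $F=V_T\setminus(S\cup B)$. For $\eta\in\mathbb R^{F\cup S}$, consider the system
$$x\ge0,\qquad x_v=0\ \ (v\notin F),\qquad u_v(x)\le\eta_v\ \ (v\in F),\qquad u_v(x)\ge\eta_v\ \ (v\in S).\tag{3.1}$$
The scenarios with saturated set $S$ are the solutions at $\eta=\mathbf 1$, with the values on $S$ replaced by $\infty$. Admissibility and exposure depend only on $T$, $S$, and the signs of the coefficients. Each length therefore involves finitely many linear programs.

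Let $\mathcal C(S)$ be the set of $\eta$ for which (3.1) is solvable. It is a projection of a polyhedral cone, so it is a closed polyhedral cone. It contains an orthant, so it has nonempty interior.

**The graphical constraint.** One has $\rho=0$ if and only if $G^+$ has no path of length 2. Without such a path, an exposed vertex has no excitatory parent, so $u_p\le0$. Conversely, suppose $w$ excites $p$ and $p$ excites $i$. Give $w$ a small positive value and every other vertex before the time of $i$ the value zero. This is a strict scenario in which $p$ is exposed and $u_p>0$.

**Example.** Take $D=2$, $M=4$, positive constants $\alpha,\beta,\omega,\omega'$, and
$$u_{t,1}=0,\quad u_{t,2}=\beta x_{t-1,1},\quad u_{t,3}=\alpha x_{t-2,1}-\omega x_{t-1,2},\quad u_{t,4}=\omega'x_{t-1,3}.$$
In a strict scenario, $(t,3)$ is unblocked exactly when $\beta x_{t-2,1}\le1$. Hence $\rho=\alpha/\beta$. By the results below, the positive path $1\to3\to4$ is harmless when $\alpha<\beta$ and destroys all moments of some count when $\alpha>\beta$. The strength $\omega$ of the inhibition plays no part.

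### 3.2 Stability below the threshold

The key step is that a regular trajectory becomes a scenario when it is truncated at any sufficiently high level. Let $\bar\nu=\max_j|\nu_j|$ and $\bar a=1+\sup_v\sum_w|a_{vw}|$. Let $\underline a$ be the least of 1 and the nonzero $|a_{vw}|$. Put
$$c=\underline ae^{-\bar\nu}/4,\qquad\kappa=2/c\ \ge\ 8e^{\bar\nu}.$$

**Lemma 3.3.** *Suppose $\rho<1$ and $0<\epsilon\le c$. There is $H_0$, independent of $T$, with the following property. Let $H\ge H_0$ and $L=\log(\kappa H)$, and let $z$ be $H$-regular on $V_T$. For $i\in V_{T+1}$, set*
$$\ell_i=\max\big(\{L\}\cup\{u_k(z):k\text{ is an inhibitory parent of }i\}\big).$$
*Then:*

*(a) $u_p(z)\le\rho\ell_i$ for every excitatory parent $p$ of $i$;*

*(b) if $\ell_i=L$, then $u_i(z)\le\epsilon\kappa H$;*

*(c) if $\ell_i>L$, then $u_i(z)\le-2H$, and $z_i=0$ if $i\in V_T$.*

*Proof.* The proof is by induction on time. Suppose that (a)–(c) hold on $V_t$, where $0\le t\le T$. For $\ell\ge L$, define an array on $V_t$ by
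$$x^\ell_v=\begin{cases}\infty,&u_v(z)>\ell,\\ z_v/\ell,&u_v(z)\le\ell.\end{cases}$$
If $\ell<\ell_v$, then $v$ is blocked, and (c) gives $u_v(z)<0$ and $x_v^\ell=0$. If $\ell\ge\ell_v$, then (a) shows that no parent of $v$ is infinite, so $u_v(x^\ell)=u_v(z)/\ell$. Therefore $x^\ell$ is a strict scenario of length $t$.

Now let $i$ be a vertex at time $t+1$, and take $\ell=\ell_i$, so that $i$ is unblocked. An excitatory parent $p$ of $i$ is either blocked or exposed. In the first case $u_p(z)<0$, and in the second $u_p(z)/\ell_i\le\rho$. This proves (a).

Next, every excitatory parent satisfies $z_p\le\epsilon e^{\ell_i}/\bar a$. Otherwise, (a) gives
$$\log(z_p/\lambda_p)-1\ \ge\ (1-\rho)\ell_i+\log(\epsilon/\bar a)-\bar\nu-1.$$
Since $\ell_i\ge\log H$, the right side exceeds $\bar a/\epsilon$ when $H_0$ is large. Then $z_p(\log(z_p/\lambda_p)-1)>e^{\ell_i}\ge H$, contrary to Lemma 2.1(b). So the excitatory parents contribute at most $\epsilon e^{\ell_i}$ to $u_i(z)$, which proves (b).

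If $\ell_i>L$, some inhibitory parent $k$ has $\lambda_k\ge e^{\ell_i-\bar\nu}\ge8H$, and so $z_k\ge\lambda_k/2$. It contributes at most $-2ce^{\ell_i}$. Hence
$$u_i(z)\le-ce^{\ell_i}\le-2H.$$
If $i\in V_T$ and $z_i\ge1$, Lemma 2.1(b) gives $2H-\bar\nu-1\le H$, which is false for large $H_0$. This proves (c). ∎

**Proposition 3.4** *(Stability).* *If $\rho<1$, then for every $\nu$ the chain $Z$ is positive recurrent and the process is $q$-stable for every $q>0$.*

*Proof.* By Lemmas 2.1(a) and 3.3, every vertex $i$ at time $t$ satisfies
$$\mathbb P\big(u_i(X)>\epsilon\kappa H\big)\le2Mte^{-H}\qquad\text{for }H\ge H_0(\epsilon).$$
Choosing $\epsilon$ with $q\epsilon\kappa<1$ and applying Lemma 2.1(d) gives
$$\mathbb EX_{t,j}^q\le C_q't\qquad\text{for all }t\ge1.\tag{3.2}$$
The factor $t$ will be removed by controlling the return time $\tau=\min\{t\ge1:Z_t=0\}$.

Fix $\epsilon=c$ and a large $H$, and condition on an $H$-regular trajectory up to time $t$. Consider the following event for the next $2D$ times: every vertex with $u_v\le\rho L$ takes the value zero, and every other vertex satisfies $h(X_v,\lambda_v)\le H$.

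Vertices of the first type have rate at most $e^{\bar\nu}(\kappa H)^\rho\le H$. Since $h(0,\lambda)=\lambda$, the trajectory remains $H$-regular on this event. A vertex of the second type meets its requirement with conditional probability at least $1/2$. The event therefore has conditional probability at least $\exp\{-CH^\rho\}$, with $C$ independent of $t$ and $H$.

On this event, let $i$ be a vertex with time in $(t+D,t+2D]$. All its parents come after time $t$. If $\ell_i>L$, then $u_i<0$ by Lemma 3.3(c). If $\ell_i=L$, then every excitatory parent has $u_p\le\rho L$ by Lemma 3.3(a), and so vanishes. In both cases $u_i\le0$, so $X_i=0$. Thus $Z_{t+2D}=0$.

Applying this to successive blocks of length $2D$ yields
$$\mathbb P(\tau>n)\le2Mne^{-H}+\big(1-e^{-CH^\rho}\big)^{\lfloor n/2D\rfloor}.$$
Take $H=(\log n)^\chi$, where $\chi>1$ and $\chi\rho<1$. Both terms then decay faster than every power of $n$, so $Z$ is positive recurrent. The cycle formula for the stationary law, the Cauchy–Schwarz inequality, and (3.2) give
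$$\mathbb E_\pi X_{0,j}^q=\frac1{\mathbb E\tau}\sum_{t\ge1}\mathbb E\big[X_{t,j}^q\mathbf 1\{\tau\ge t\}\big]\le\sum_{t\ge1}\big(C_{2q}'\,t\,\mathbb P(\tau\ge t)\big)^{1/2}<\infty.$$
Lemma 2.3 completes the proof. ∎

### 3.3 Existence of moments

The next result supplies the other side of the threshold. It also characterizes the existence of all moments without excluding any parameter values. The last part of its proof sorts sequences by growth rate, as in the tier arguments used for reaction networks (Anderson, 2011).

**Proposition 3.5** *(Existence of moments).* *Let $\nu$ be arbitrary.*

*(a) If $\rho>1$, there is a vertex $i$ with $\mathbb EX_i^q=\infty$ for every $q>0$.*

*(b) One has $\mathbb EX_{t,j}^q<\infty$ for all $t$, $j$, and $q>0$ if and only if there is no breach.*

*Proof.* **A breach produces infinite moments.** Let $x$ be a breach of length $T$, with sets $F,S,B$. For each integer $n$, put $z_v=\lfloor nx_v\rfloor$ for $v\notin S$. Vertices in $F\cup S$ have no parent in $S$, so their rates are already determined, and
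$$\log\lambda_v=nu_v(x)+O(1)\qquad(v\in F\cup S).$$
Complete the trajectory by setting $z_v=\lceil\lambda_v\rceil$ for $v\in S$.

For each $v\in V_{T+1}$ with a parent in $S$, let $m_v$ be the largest value of such a parent. Pass to a subsequence along which $u_v(z)/m_v$ has a limit $\xi_v$ and $z_w/m_v$ converges for each parent $w$. Parents outside $S$ have values $O(n)=o(m_v)$. Because $x$ is a breach, some vertex at time $T+1$ has parents in $S$, all of them excitatory. Its limit $\xi_v$ is positive.

Let $i$ be an earliest vertex with $\xi_i\ge0$, and let $t$ be its time. It has an excitatory parent $p\in S$ with $m_i=O(z_p)$, since otherwise $\xi_i$ would be negative. Every blocked vertex of $V_{t-1}$ has $\xi_v<0$.

Obtain $z'$ from $z$ by raising the value at $p$ to $\lceil(1+\delta)\lambda_p\rceil$. This does not change the rates on $F\cup S$. For every sufficiently small fixed $\delta>0$ and all large $n$, blocked vertices of $V_{t-1}$ still have $u_v(z')\le0$. Moreover,
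$$u_i(z')\ge(a_{ip}\delta-o(1))\lambda_p.$$

Now bound the probability that $X=z'$ on $V_{t-1}$ by Lemma 2.1(c). The values of $h$ are:

- $O(e^n)$ at a free vertex, whose value and absolute log rate are $O(n)$ and whose rate is $O(e^n)$;
- $O(1)$ at a blocked vertex, and at a saturated vertex other than $p$;
- at most $\delta^2\lambda_p+O(1)$ at $p$.

The square-root factors contribute $e^{-O(n)}$. Therefore
$$\log\mathbb Ee^{qu_i(X)}\ \ge\ \big(qa_{ip}\delta-\delta^2-o(1)\big)\lambda_p-O(e^n),$$
where the constant in $O(e^n)$ does not depend on $q$.

Since $u_p(x)\ge1$, one has $e^n=O(\lambda_p)$, so the right side diverges for large $q$. If the breach is strict, then $e^n=o(\lambda_p)$, and the right side diverges for any $q>0$ on taking $\delta<qa_{ip}$. By Lemma 2.1(d), this proves (a) and the necessity in (b).

**An infinite moment produces a breach.** Suppose a vertex $i_0$ at time $T_0+1$ has an infinite moment. By Lemma 2.1(a) and (d), there are $\epsilon>0$, a sequence $H\to\infty$, and $H$-regular trajectories $z$ on $V_{T_0}$ with
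$$u_{i_0}(z)>\epsilon H.$$
Indeed, otherwise the upper tail of $u_{i_0}(X)$ would decay faster than every exponential. Pass to a subsequence along which the ratio of any two of the quantities $H$ and $z_v+1$ converges in $[0,\infty]$.

Call a pair $(i,p)$ *critical* if $p$ is an excitatory parent of $i$, $H=O(z_p)$, and $z_k=O(z_p)$ for every inhibitory parent $k$ of $i$. The vertex $i_0$ and its fastest-growing excitatory parent form a critical pair. Choose a critical pair $(i,p)$ with $i$ earliest, say at time $T+1$. Put
$$y=z_p,\qquad S=\{p\}\cup\{v\in V_T:y=o(z_v)\}.$$

To see that $S$ is admissible, let $v\in V_T$ have a parent $w\in S$. Let $k$ be a fastest-growing parent of $v$, chosen to be excitatory if possible. Then $y=O(z_k)$. The pair $(v,k)$ cannot be critical, so $k$ is inhibitory and all excitatory parents of $v$ have values $o(z_k)$.

Consequently either $w$ is inhibitory, or $z_w=o(z_k)$ and $k\in S$. In both cases $v$ has an inhibitory parent in $S$. Also $u_v(z)\le-c'y$ for some $c'>0$. Since $H=O(y)$, Lemma 2.1(b) gives $z_v=O(1)$, and in particular $v\notin S$. So $S$ is admissible, and $z$ is bounded on $B$.

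Let $\tilde z$ agree with $z$ on $F$ and vanish elsewhere. Then $u_v(\tilde z)=u_v(z)+O(1)$ on $F\cup S$. Lemma 2.1(b) gives
$$\lambda_v\le\max\{8H,2z_v\}=O(y)\quad(v\in F),$$
$$\log\lambda_v\ge\log z_v-1-H/z_v\ge\log y-O(1)\quad(v\in S).$$
Hence $\tilde z/\log y$ solves (3.1) for vectors $\eta$ tending to $\mathbf 1$. Since $\mathcal C(S)$ is closed, it contains $\mathbf 1$, and there is a scenario with saturated set $S$. No inhibitory parent of $i$ belongs to $S$, so $p$ is exposed. The scenario is a breach. ∎

**Nonnegative coefficients.** If every $A_d$ is nonnegative, the graphical constraint is necessary as well as sufficient. Given a positive path of length 2, assign a large value to its initial vertex. Then proceed forward in time, saturating each vertex with $u_v>1$ and setting the others to zero. Stop just before the first vertex with an infinite parent. No vertex is blocked, so the result is a strict breach.

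### 3.4 Generic parameters

Fix the sign, positive, negative, or zero, of every coefficient. "Almost all" refers to Lebesgue measure on the nonzero coefficients, so the statements below apply to sparse models.

**Proposition 3.6** *(Generic coefficients).*

*(a) For almost all $(A_1,\dots,A_D)$ and every $\nu$, the following are equivalent: all means are finite at all times; all moments are finite at all times; $\rho\le1$.*

*(b) Suppose that no component $k$ has both a positive and a negative entry among the $(A_d)_{jk}$. Then $\rho\ne1$ for almost all coefficients. For these coefficients, every $\nu$, and every $q>0$, the process is $q$-stable if and only if $\rho<1$.*

*Proof.* Both parts use the following consequence of Fubini's theorem. Let $A\mapsto gA$ be a continuous family of rescalings of the coefficients by positive factors, indexed by $g$ in an open Euclidean set. If $E$ is Borel and $\{g:gA\in E\}$ is null for every $A$, then $E$ is null. The sets below are Borel because each system (3.1) is semialgebraic in the coefficients and there are countably many systems.

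(a) By Proposition 3.5, it suffices to show that for almost all coefficients a breach implies a strict breach. If $\mathbf 1$ is interior to $\mathcal C(S)$, then slightly raising $\eta$ on $S$ gives a strict scenario with the same saturated set. So it suffices to show, for each $T$ and $S$, that $\mathbf 1\in\partial\mathcal C(S)$ only on a null set.

For $s_1,\dots,s_M,\zeta>0$, replace $(A_d)_{jk}$ by $s_j\zeta^d(A_d)_{jk}$. After the substitution $x_{t,k}\mapsto\zeta^tx_{t,k}$, each $u_{t,j}$ is multiplied by $s_j\zeta^t$. Thus $\mathbf 1$ is on the boundary of the new cone exactly when the vector $(s_j^{-1}\zeta^{-t})_{(t,j)\in F\cup S}$ is on the boundary of the original cone. That boundary lies in finitely many hyperplanes through the origin. The monomials $s_j^{-1}\zeta^{-t}$ are distinct, so this happens only for a null set of $(s,\zeta)$.

(b) Call a component excitatory if it has a positive outgoing coefficient. Define a *relaxed scenario* as a strict scenario, except that an unblocked vertex of an excitatory component takes any finite value, whatever its predictor $u_v$. Let $\rho^*$ be the corresponding index. Multiplying the rows of all excitatory components by $s>0$ leaves the relaxed scenarios unchanged and multiplies $\rho^*$ by $s$. Hence $\{\rho^*=1\}$ is null. It remains to show that $\rho=1$ implies $\rho^*=1$.

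In a strict scenario, replace the infinite values of excitatory components by zero. These vertices block nothing, and their children in $V_T$ are blocked. The result is a relaxed scenario with the same exposed vertices and the same predictors at unblocked vertices of $V_T$. So $\rho\le\rho^*$.

Conversely, suppose $\rho\le1$. In a relaxed scenario, assign $\infty$ to each unblocked vertex of an excitatory component with $u_v>1$. Suppose inductively that the result is a strict scenario on $V_t$ with unchanged predictors at unblocked vertices. An unblocked vertex at time $t+1$ cannot have a newly infinite parent, because that parent would be exposed with $u_p>1$. So the induction continues, and $\rho^*\le\rho$. The final assertion follows from Propositions 3.4 and 3.5(a). ∎

## 4 Processes of orders 1 and 2

The conditions of Section 3 involve scenarios of every length. This section shows that length 2 suffices to detect a breach at order 1, and that no computable bound on the length suffices at order 2.

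### 4.1 A finite criterion at order 1

Let $D=1$, and write $a_j'$ for the rows of $A=A_1$. Define
$$\gamma=\max_{(i,j):\,a_{ij}>0}\ \sup\{a_j'y:\ y\ge0,\ a_k'y\le1\text{ whenever }a_{ik}<0\},$$
with $\gamma=0$ if $A$ has no positive entry. The proof below uses the iterated moment generating function calculation of Ruiz (2020), but retains the negative terms.

**Proposition 4.1.** *For $D=1$, the following are equivalent:*

*(i) $\gamma<1$;*

*(ii) there is no breach;*

*(iii) for some $\nu$, the process is $q$-stable for all $q>0$;*

*(iv) for every $\nu$, the process is $1$-stable.*

*Under these conditions, (iii) holds for every $\nu$. If $\gamma>1$, then $\rho>1$. In each sign pattern the set $\{\gamma=1\}$ is null.*

*Proof.* For $t\ge2$,
$$\mathbb E\big[\lambda_{t,i}^q\mid X_{t-2}=y\big]=\exp\Big\{q\nu_i+\sum_k(e^{qa_{ik}}-1)e^{\nu_k+a_k'y}\Big\}.\tag{4.1}$$
Let $m$ be the maximum of 0 and the numbers $a_k'y$ with $a_{ik}<0$. Under (i), homogeneity gives $a_j'y\le\gamma m$ whenever $a_{ij}>0$. The sum in (4.1) is then at most $C_1e^{\gamma m}-C_2(e^m-1)$ for positive constants $C_1,C_2$, and this is bounded above. So the process is $q$-stable for all $q$ and $\nu$, giving (iii) and (iv). Proposition 3.5 shows that (iii) implies (ii).

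Suppose $\gamma\ge1$. There are $i,j$ with $a_{ij}>0$ and a vector $y\ge0$ such that $a_j'y\ge1$, while $a_k'y\le1$ whenever $a_{ik}<0$. Assign the values $y$ at time 1. At time 2, saturate $j$ and every $k$ with $a_k'y>1$, and set the rest to zero. This is a breach, so (ii) fails. If $\gamma>1$, then $y$ can be chosen to make the breach strict.

For the same $y$, evaluate (4.1) with $q=1$ and $t=3$ at $\lfloor ny\rfloor$. Take $\nu_k=0$ for $k\ne j$, and take $\nu_j$ large enough that the sum is at least $e^n$ for large $n$. Since $\mathbb P(X_1=\lfloor ny\rfloor)\ge e^{-O(n\log n)}$, it follows that $\mathbb EX_{3,i}=\infty$. So (iv) fails.

Finally, row $j$ does not appear in the constraints of the program for $(i,j)$. Scaling that row scales the value of the program, so the value equals 1 only on a null set. ∎

**Example.** For positive $a,b,c,d$, let
$$A=\begin{pmatrix}a&-c\\ b&-d\end{pmatrix}.$$
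Then $\gamma=a/b$ if $ad\le bc$, and $\gamma=\infty$ otherwise. The first component excites itself, yet the process is stable for every intercept exactly when $a<b$ and $ad\le bc$. By contrast, $\gamma=\infty$ whenever a positive path of length 2 ends at a component that receives no inhibition. This removes the restriction on parameter magnitudes from the instability result in Proposition 3.10 of Ruiz (2020).

### 4.2 Undecidability at order 2

The reduction uses the following form of the emptiness problem for probabilistic automata (Rote, 2024, Theorem 6, based on Hirvensalo, 2007, and Neary, 2015). The input consists of two rational column-stochastic $20\times20$ matrices $Q_0,Q_1$ and standard unit vectors $b,b^*$. No algorithm decides whether some binary word is *accepted*, meaning that
$$(b^*)'Q_{\sigma_m}\cdots Q_{\sigma_1}b>1/20.$$
Blondel and Tsitsiklis (2000) used automaton emptiness to study boundedness of matrix products. Auxiliary coordinates that detect and suppress invalid computations also appear in Baeumer and Kresin (2026).

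**Proposition 4.2** *(Undecidability).* *Let $D=2$ and $M=88$. From each such automaton one can compute rational matrices $A_1,A_2$, with no path in $G^+$ longer than 2, such that $\rho=\infty$ if some word is accepted and $\rho\le1/2$ otherwise. Consequently, for any fixed $\nu$ and $q>0$, no algorithm decides $q$-stability from $A_1,A_2$.*

*Proof.* Put $f=b^*-\mathbf 1/20$. Then $\|f\|_\infty\le1$, and a word is accepted exactly when $f'Q_{\sigma_m}\cdots Q_{\sigma_1}b>0$. Write $|\cdot|$ for the $\ell_1$ norm.

**The network.** The components are two blocks $Y^0,Y^1$ of size 20, a block $C$ of size 41, and seven scalars $U,W^0,W^1,\Gamma^0,\Gamma^1,R,O$. Write $Y_s=Y_s^0+Y_s^1$ and
$$e_s=Y_s-\tfrac12\big(Q_0Y^0_{s-1}+Q_1Y^1_{s-1}\big)-U_{s-1}b,\qquad g_s=|Y_s|+U_s-W^0_{s-1}-W^1_{s-1},$$
with all values zero at times $s\le0$. The predictors at time $t$ are as follows, for $\sigma\in\{0,1\}$.

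| Component | Predictor |
|---|---|
| $U$ and $W^\sigma$ | $0$ |
| $\Gamma^\sigma$ | $W^\sigma_{t-1}$ |
| $C$ | $(e_{t-1},\,-e_{t-1},\,g_{t-1})$ |
| each entry of $Y^\sigma$ | $-\lvert C_{t-1}\rvert-\Gamma^\sigma_{t-1}$ |
| $R$ | $f'Y_{t-1}/128$ |
| $O$ | $R_{t-1}-\lvert C_{t-1}\rvert-\lvert C_{t-2}\rvert$ |

These are linear in the last two nonnegative vectors. Positive edges run only from $Y^\sigma,U,W^\sigma$ to $C,\Gamma^\sigma,R$, and from $R$ to $O$. In any scenario, $Y^\sigma$, $U$, and $W^\sigma$ are finite and have nonpositive predictors when unblocked. So $C$, $\Gamma^\sigma$, and $R$ are never blocked, and only vertices of $R$ can make $\rho$ positive.

**No word is accepted.** Suppose $R_{t+1}$ is exposed. Then $C_{t+1}$ and $C_t$ are finite, so
$$\|e_s\|_\infty\le1,\qquad g_s\le1\tag{4.2}$$
for $s=t$ and $s=t-1$. Let $s_0\ge0$ be the last time up to $t$ at which $Y_{s_0}=0$. For $s_0<s\le t$, some entry of $Y^0_s$ or $Y_s^1$ is unblocked, so $C_{s-1}$ is finite and (4.2) holds at $s-2$. Thus (4.2) holds for $s_0-1\le s\le t$.

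Suppose $s_0<s\le t$ and both $Y_s^0$ and $Y_s^1$ are nonzero. Then both $\Gamma^\sigma_{s-1}$ are finite, so both $W^\sigma_{s-2}\le1$. The bound on $g_{s-1}$ gives $|Y_{s-1}|+U_{s-1}\le3$, and the bound on $e_s$ then gives $|Y_s|\le23$. In every case, therefore, each $s\in[s_0,t]$ has a letter $\sigma_s$ with $|Y_s^{1-\sigma_s}|\le12$.

Stochastic matrices do not increase the $\ell_1$ norm. Hence, for $s_0<s\le t$,
$$Y_s=\tfrac12Q_{\sigma_{s-1}}Y_{s-1}+U_{s-1}b+r_s,\qquad|r_s|\le20+12=32.$$
Iterating from $Y_{s_0}=0$ gives
$$f'Y_t=\sum_{s=s_0+1}^t2^{-(t-s)}f'Q_{\sigma_{t-1}}\cdots Q_{\sigma_s}(U_{s-1}b+r_s)\le64,$$
because no word is accepted and so the terms involving $b$ are nonpositive. Thus $\rho\le1/2$.

**Some word is accepted.** Index the letters of a shortest accepted word as $\sigma_3,\dots,\sigma_{t-1}$, and put $\sigma_t=\sigma_{t+1}=0$. For $N>1$, set
$$U_2=N,\qquad Y_3^{\sigma_3}=Nb,\qquad Y_{s+1}^{\sigma_{s+1}}=\tfrac12Q_{\sigma_s}Y_s^{\sigma_s}\quad(3\le s<t),$$
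$$W_{s-2}^{1-\sigma_s}=N,\qquad\Gamma_{s-1}^{1-\sigma_s}=\infty\quad(3\le s\le t+1).$$
Set $R_{t+1}=\infty$, and give every other vertex of $V_{t+1}$ the value zero.

Then $e_s=0$ and $g_s\le0$ for $s\le t$, so all vertices of $C$ are free. The saturated vertices of $\Gamma^0,\Gamma^1$ block only blocks that were set to zero. Minimality of the word gives $f'Y_s\le0$ for $s<t$, so $R$ is free through time $t$. Finally, $R_{t+1}$ is exposed, and its predictor is a fixed positive multiple of $N$. For large $N$ this is a strict breach, and letting $N\to\infty$ gives $\rho=\infty$.

Propositions 3.4 and 3.5(a) now give the last assertion. ∎

## 5 Discussion

**Findings.** For Poisson GVAR processes of any order, a single index separates ergodicity with all moments from the absence of moments, apart from the value $\rho=1$. The graphical constraint of Ruiz (2020) is the case $\rho=0$. Longer positive paths and positive loops are compatible with stability when inhibition keeps $\rho$ below 1. For rational coefficients, an infinite moment at a finite time can always be certified by one linear system. At order 2, however, allowing positive paths of length 2 already makes stability undecidable.

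**Challenges encountered.** When $\rho=1$, Proposition 3.5 decides whether all moments are finite, but not whether they are bounded in time. This case need not be negligible if a component has outgoing coefficients of both signs. For example, let $\beta>\alpha>0$, $u_{t,1}=0$, and
$$u_{t,2}=\alpha x_{t-1,1},\quad u_{t,3}=-x_{t-1,2},\quad u_{t,4}=\beta x_{t-3,1}-x_{t-1,3},\quad u_{t,5}=x_{t-3,2}-x_{t-1,4}.$$
Saturating $(t,2)$ blocks $(t+1,3)$, which forces $(t+2,4)$ to saturate and block $(t+3,5)$. So there is no breach. Yet $(t,2)$ can be free and exposed with predictor 1, on taking $x_{t+1,3}$ large. Hence $\rho=1$ on an open set of coefficients with these signs.

Here the graph of all nonzero coefficients is acyclic. For any such graph the law of $X_t$ is eventually constant, so all moments are bounded exactly when there is no breach. For general graphs with cycles, boundedness at $\rho=1$ remains open.

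**Future work.** Besides that boundary case, it would be useful to identify classes of higher-order networks in which short scenarios determine $\rho$. These would give practical constraints for simulation and estimation. Proposition 3.4 also supplies ergodicity and stationary moments of all orders, which are natural starting points for likelihood theory in models with positive coefficients.
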